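# The exact convergence rate of the extended gradient method for smooth strongly convex functions with condition number at least 4.96

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended gradient method of Zhang, Liu and Zhao moves along the sum of the last two gradients. They proved linear convergence on $L$-smooth, $\mu$-strongly convex functions for step sizes of order $\mu/L^2$. We allow the sum of the last $m\ge2$ gradients and show that the method converges on the whole class if and only if the step size satisfies $\alpha L<1-\cos(\pi/m)$. If $L/\mu\ge\kappa_*=4.958\ldots$, then for every $m$ and every such step size, the worst-case linear rate is exactly that of the worse of the two quadratics $\mu x^2/2$ and $Lx^2/2$. The constant $\kappa_*$ is optimal: for $m=2$ and each $1<L/\mu<\kappa_*$, the statement fails at some step size. We also show that the decentralized two-gradient method converges linearly to the minimizer of a penalized problem in the sharp range $\alpha<1/L$, provided the weight matrix does not have the eigenvalue $-1$.

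**Keywords:** Gradient method, Strongly convex optimization, Worst-case rate, Zames–Falb multipliers

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^p}f(x),\tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and condition number $\kappa=L/\mu$. Given $m\ge2$ and $\alpha>0$, the extended gradient method is
$$x^{k+1}=x^k-\alpha\sum_{j=0}^{m-1}\nabla f(x^{k-j}),\qquad k\ge0.\tag{2}$$
The initial points $x^{1-m},\dots,x^0$ are arbitrary, and $R_0$ denotes their largest distance to $x^*$. A *zero start* omits the gradients with negative index, which amounts to taking $x^j=x^*$ for $j<0$.

Zhang, Liu and Zhao [1] introduced (2) with $m=2$ and tested $m=3$ numerically. Their main theorem gives linear convergence for $m=2$ with an unspecified factor. Its proof requires $\alpha<\mu/(2L^2)$, and such steps cannot give a factor better than $1-O(\kappa^{-2})$.

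Sharper rates for methods with memory are usually certified by Zames–Falb multipliers [2]. Their rate-weighted forms are developed in [3, 4] and, in the noncausal case, in [5–7]. Analytic certificates for inexact and delayed methods appear in [8, 9]. Quadratics need not be the worst case: the heavy ball method can cycle at its best quadratic tuning [3], and Nesterov's method can be slower on spiral trajectories than on any quadratic [10].

The closest general results are those of Pasechnyuk-Vilensky and Takáč. For the heavy ball method, they give multiplier conditions under which the quadratic rate is exact [11]. For every stationary linear method, including (2), they characterize the worst-case rate by a feasibility problem over measures with infinitely many constraints [12, Theorem 4.7]. That characterization still has to be solved for each method. The two-step family that they analyze explicitly has nonnegative extrapolation, whereas (2) with $m=2$ corresponds to extrapolation $-1/2$.

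Here we find the full range of convergent step sizes for (2), for all $m$ and $\kappa$. For $\kappa\ge\kappa_*$ we determine the worst-case rate throughout this range (Theorem 2), and we show that $\kappa_*$ cannot be lowered (Theorem 3). Multipliers and spirals are established tools. The new ingredients are the explicit multipliers, a lemma on cosine polynomials that handles all $m\ge3$ at once, and the matching counterexample.

**Definition 1.** A differentiable function $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz, and *$\mu$-strongly convex* if $f-\frac\mu2\|\cdot\|^2$ is convex. We assume $0<\mu\le L$.

**Definition 2.** The *worst-case rate* $\rho_w$ of (2) is the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over all dimensions, all such $f$ and all initial points. For $t>0$ put
$$T(D)=D+\dots+D^m,\qquad P_t(D)=1-D+tT(D),\qquad r(t)=\max\{1/|D|:P_t(D)=0\}.$$
The *quadratic rate* is $\rho_q=\max\{r(\alpha\mu),r(\alpha L)\}$.

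Let $b_*=0.54792\ldots$ be the real root of $b^3+7b=4$. We use the constants
$$t_m=1-\cos\frac\pi m,\qquad \rho_2=\sqrt{b_*}=0.7402\ldots,\qquad \rho_m=2^{-1/m}\ \ (m\ge3),\qquad \kappa_*=\frac{\rho_2(1+\rho_2)}{1-\rho_2}.$$

## 2 Analysis of the extended gradient method

Theorem 1 reduces a bound $O(\rho^k)$ to a trigonometric inequality. Lemmas 1–3 verify that inequality, Theorem 2 is the main result, and Theorem 3 proves sharpness. For $0<\rho<1$ we write
$$\beta=1/\rho,\qquad a=a(\rho)=(\beta-1)/T(\beta),$$
so that $P_a(\beta)=0$.

The first theorem adapts the factorization argument of [2] to the weighted multipliers of [5–7]. We include a proof because our inequality is not strict and we need the bound at $\rho$ itself.

**Theorem 1.** *Let $2^{-1/m}\le\rho<1$ and $b>a$. Let $M(\xi)=1-\sum_{j\ne0}h_j\xi^j$ be a finite sum with*
$$h_j\ge0,\qquad \sum_jh_j\rho^j\le1,\qquad \sum_jh_j\rho^{-j}\le1.\tag{3}$$
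*Suppose that*
$$H(\theta):=\operatorname{Re}\big[M(\xi)P_b(\beta\xi)\overline{P_a(\beta\xi)}\big]\ge0\quad\text{for all }\xi=e^{i\theta}.\tag{4}$$
*If $a\le\alpha\mu\le\alpha L\le b$, then $\|x^k-x^*\|\le CR_0\rho^k$ for all $k\ge0$, where $C$ depends only on $m,\rho,b,M$.*

*Proof.* Take $x^*=0$ and $f(0)=0$. On sequences, $\xi$ acts as the delay $(\xi y)_k=y_{k-1}$. Call a polynomial *stable* if it has no zero in the closed unit disc.

Since $\rho^j+\rho^{-j}>2$ for $j\neq 0$, (3) gives $\sum h_j<1$. Choose $n\ge0$ such that $\xi^nM$ is a polynomial. By Rouché's theorem it has exactly $n$ zeros $\xi_i$ in the open unit disc and none on the circle. With $B(\xi)=\prod_i(1-\xi_i\xi)$ we obtain
$$M(\xi)=A(\xi)B(1/\xi),$$
where $A,B$ are real stable polynomials and $A(1),B(1)>0$.

**Step 1. An inequality from convexity.** Put $u(x)=bx-\alpha\nabla f(x)$ and $v(x)=\alpha\nabla f(x)-ax$. Let $\hat u_k=\rho^{-k}u(x^k)$ and $\hat v_k=\rho^{-k}v(x^k)$ for $k\ge0$, and let both be zero for $k<0$. We claim that, for arbitrary points $x^0,\dots,x^N$,
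$$\sum_{k\le N}\langle(A\hat u)_k,(B\hat v)_k\rangle\ge0.\tag{5}$$
This claim does not use (4), so by continuity in $b$ we may assume $b>\alpha L$.

The function $f_a=\alpha f-\frac a2\|\cdot\|^2$ is convex and $(b-a)$-smooth, with gradient $v$. Hence
$$f_a(y)\ge f_a(x)+\langle v(x),y-x\rangle+\frac{\|v(y)-v(x)\|^2}{2(b-a)}.$$
With $\phi=(b-a)f_a-\frac12\|v\|^2$ and $\psi=\langle u,v\rangle-\phi$, this reads
$$\langle v(x),u(y)\rangle\le\psi(x)+\phi(y).$$
Setting $x=0$ or $y=0$ shows that $\phi,\psi\ge0$.

Continue $\hat u$ beyond $N$ by requiring $(A\hat u)_k=0$ for $k>N$. This continuation decays geometrically. The map $u$ is the gradient of a $(b-\alpha L)$-strongly convex function, so it is onto and $\|x\|\le\|u(x)\|/(b-\alpha L)$. The continuation therefore comes from points $x^k$, and the corresponding $\hat v$ also decays geometrically. The left side of (5) now equals
$$\sum_k\langle\hat v_k,(M\hat u)_k\rangle\ge\sum_{k\ge0}\rho^{-2k}\Big[\Big(1-\sum_jh_j\rho^j\Big)\psi(x^k)+\Big(1-\sum_jh_j\rho^{-j}\Big)\phi(x^k)\Big]\ge0.$$

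**Step 2. The recurrence.** Return to the iterates of (2). Define $w_k=w_{k-1}-\alpha\nabla f(x^k)$ for $k\ge1-m$, with $w_{-m}$ chosen so that $w_{-1}+\dots+w_{-m}=x^0$. Put $w_k=0$ for $k<-m$. By induction, $x^k=w_{k-1}+\dots+w_{k-m}$ for $k\ge0$. With $\hat w_k=\rho^{-k}w_k$, it follows that
$$\hat u=P_b(\beta\xi)\hat w,\qquad \hat v=-P_a(\beta\xi)\hat w,$$
except at the indices $-m,\dots,-1$.

Set $\mathcal P=A(\xi)P_b(\beta\xi)$, $\mathcal Q=B(\xi)P_a(\beta\xi)$ and $E_\pm=\mathcal P\pm\mathcal Q$. The exceptional indices affect a fixed number of terms in (5), each by $O(R_0^2)$. Thus, for all $N\ge0$,
$$\sum_{k\le N}\big(\|(E_+\hat w)_k\|^2-\|(E_-\hat w)_k\|^2\big)\le CR_0^2.\tag{6}$$
On the unit circle $\operatorname{Re}(\mathcal P\overline{\mathcal Q})=H\ge0$, so $|E_-|\le|E_+|$ there.

**Step 3. $E_+$ is stable.** We have
$$P_a(\beta\xi)=(1-\xi)\Big(1-\sum_{j=1}^{m-1}\pi_j\xi^j\Big),\qquad \pi_j=a\sum_{i=j+1}^m\beta^i,$$
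and $\sum\pi_j\le(m-1)(\beta-1)<\beta^m-1\le1$. So the only zero of $\mathcal Q$ in the closed disc is $\xi=1$, and $\mathcal Q'(1)<0<\mathcal P(1)$. For small $\varepsilon>0$, this zero moves out of the disc and $\mathcal Q+\varepsilon\mathcal P$ is stable.

The polynomials $P_a$ and $P_b$ have no common zero. Hence, on the circle, $|\mathcal Q+\varepsilon\mathcal P|^2\ge|\mathcal Q|^2+\varepsilon^2|\mathcal P|^2>0$ for every $\varepsilon>0$. Stability therefore persists up to $\varepsilon=1$.

**Step 4. $\hat w$ is bounded.** Write $E_\pm=SG_\pm$ with $G_\pm$ real and coprime, and put $y=S\hat w$. Both $S$ and $G_+$ are stable. Fix $N\geq 0$. Let $\tilde y$ agree with $y$ up to index $N$ and satisfy $(G_+\tilde y)_k=0$ for $k>N$. Parseval's identity gives $\|G_-\tilde y\|_{\ell^2}\le\|G_+\tilde y\|_{\ell^2}$, so (6) yields
$$\sum_{k>N}\|(G_-\tilde y)_k\|^2\le CR_0^2.$$
Let $d=\max\deg G_\pm$. Then $d\ge1$, because $G_-/G_+$ equals $1$ at $\xi=1$ but not identically. The polynomials $\xi^{-d}G_\pm$ in the variable $\xi^{-1}$ are coprime, so there are polynomials $U_\pm$ with
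$$U_+(\xi^{-1})G_++U_-(\xi^{-1})G_-=\xi^d.$$
Apply this identity to $\tilde y$ at the index $N+d$. The left side involves only values of $G_\pm\tilde y$ beyond $N$, so $\|y_N\|\le CR_0$. The Taylor coefficients of $1/S$ are absolutely summable. Hence $\|\hat w_k\|\le CR_0$ for all $k$, which proves the theorem. □

We now construct the multipliers. For $m=2$ the multiplier looks one step back and four steps ahead.

**Lemma 1.** *Let $m=2$ and $\rho_2\le\rho<1$. Then the conditions on $b$ and $M$ in Theorem 1 can be met with $b=\rho^2$.*

*Proof.* Here $a=\rho(1-\rho)/(1+\rho)<b$. Take $M=1-h\xi-\eta\xi^{-4}$, where
$$J=1-8b+14b^2+2b^4-b^5,\qquad \eta=\frac{b^2(1-b)}J,\qquad h=\rho(1-b^2\eta).$$
We have $J-(1-b^5)=2b(b^3+7b-4)\ge0$. Also, $J-7b^2(1-b)=1-8b+7b^2+7b^3+2b^4-b^5$ increases on $[\frac12,1]$ and is positive at $0.5479<b_*$. Hence $0<\eta\le\frac17$ and $h>0$. Condition (3) holds because
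$$h\rho^{-1}+\eta\rho^4=1,\qquad h\rho+\eta\rho^{-4}=b+(1-b)(1-b^5)/J\le1.$$

Put $c=\cos\theta$, $c_0=\frac{1-b}{2\rho}\in(0,1)$ and $\tau=\frac{\rho^2+2\rho-1}{1+\rho^2}\in(0.66,1)$. At $D=\beta\xi$,
$$P_b/D=2\rho(c-c_0),\qquad P_a/D=-(1-a)(1-c+i\tau\sin\theta).$$
Therefore $H=2\beta(1-a)(1-c)(c-c_0)V(c)$, where
$$V(c)=-1+h[c+\tau(1+c)]+\eta E(c),\qquad E(c)=8c^4-8c^2+1-\tau(1+c)(8c^3-4c).$$
It remains to show that $(c-c_0)V(c)\ge0$ on $[-1,1]$. Substitution gives
$$c_0+\tau(1+c_0)=\frac{\rho(3-b)}{1+b},\qquad E(c_0)=\frac{1-9b+22b^2-14b^3+2b^4}{b^2(1+b)}.$$
Consequently $(1+b)V(c_0)=-(1-b)^2+\eta(1-b)J/b^2=0$.

Next, $V(1)=\rho(1+2\tau)-1-\eta[\rho^5(1+2\tau)+8\tau-1]$. Since $\eta\le\frac17$,
$$7(1+b)V(1)\ge2-23\rho+14\rho^2+21\rho^3+\rho^5-4\rho^6-3\rho^7.$$
The right side exceeds $0.35$ at $\rho=0.74$, and on $[0.74,1]$ its derivative is at least $18\rho^2+28\rho-23>0$. So $V(1)>0$.

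The function $E''=96(1-\tau)c^2-48\tau c+8\tau-16$ is convex and is negative at $0$ and $1$. Thus $V$ is concave on $[0,1]$, which gives $V\ge0$ on $[c_0,1]$ and $V\le0$ on $[0,c_0]$. For $-1\le c\le0$,
$$E(c)-E(0)=c\,[\,8(1-\tau)c^3-8\tau c^2-8c+4\tau(1+c)\,]\le0,$$
so $V(c)\le V(0)\le0$. □

For $m\ge3$ we will choose the multiplier so that $H$ has a double zero. The next lemma turns this local condition into a global one.

**Lemma 2.** *Let $g(\theta)=\sum_{j=0}^nk_j\cos j\theta$ with $n\geq 1$, $k_1\le\dots\le k_{n-1}$ and $k_n\ge0$. If $g'(\theta_0)=0$ and $0<\theta_0<\pi/n$, then $\theta_0$ is a global minimizer of $g$.*

*Proof.* We use induction on $n$. For $n=1$, $g$ is constant. For $n\ge2$, choose $\gamma>0$ so that $\theta_0$ is a critical point of
$$g_n(\theta)=\cos n\theta-\gamma\sum_{j=1}^{n-1}\cos j\theta=\frac\gamma2+\Big(1+\frac\gamma2\Big)\cos n\theta-\frac\gamma2\sin n\theta\cot\frac\theta2 .$$
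For $\theta\in(\pi/n,\pi]$, take $\theta'\in[0,\pi/n]$ with $\cos n\theta'=\cos n\theta$. Then $\sin n\theta'=|\sin n\theta|$, and the last expression gives $g_n(\theta')\le g_n(\theta)$. So $g_n$ attains its minimum on $[0,\pi/n]$. In the interior of this interval,
$$\frac{g_n'(\theta)}{\sin n\theta}=-n+\gamma\sum_{j=1}^{n-1}j\,\frac{\sin j\theta}{\sin n\theta}$$
is increasing, because $x\cot x$ decreases on $(0,\pi)$. Hence $\theta_0$ minimizes $g_n$.

The polynomial $g-k_ng_n$ is critical at $\theta_0$, and its coefficients of orders $1,\dots,n-1$ are nondecreasing. Since all $\sin j\theta_0$ are positive, the last of these coefficients is nonnegative. By induction $\theta_0$ minimizes $g-k_ng_n$, and therefore also $g$. □

We will use the functions
$$\lambda(D)=\frac{D-1}{T(D)}=\frac{D-2+D^{-1}}{D^m-1},\qquad Z=\frac{D+1}{D-1},\qquad \Lambda=-\frac{D\lambda'}{\lambda}=m+\frac m{D^m-1}-Z.\tag{7}$$
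Note that $P_t=T\cdot(t-\lambda)$.

**Lemma 3.** *Let $m\ge3$. There is a continuous function $b(\rho)>0$ on $[\rho_m,1]$ with*
$$b(1)=t_m,\qquad r(b(\rho))\ge\rho,\qquad b(\rho_m)\le\kappa_*\,a(\rho_m).\tag{8}$$
*For $\rho_m\le\rho<1$, the conditions on $b$ and $M$ in Theorem 1 can be met with $b=b(\rho)$.*

*Proof.* Write $\beta=e^\sigma$, $s=m\sigma\in[0,\ln2]$ and $q=e^s$. Consider $D=\beta e^{i\theta}$ with $\omega=m\theta\in[\frac94,\pi]$. Then $Z=Z_1-iZ_2$, where
$$Z_1=\sinh\sigma/\Delta,\qquad Z_2=\sin\theta/\Delta,\qquad \Delta=\cosh\sigma-\cos\theta.$$
We have the elementary bounds
$$m\sin\tfrac\theta2\ge3\sin\tfrac38>1,\qquad m\sinh\sigma\le\sinh s\le\tfrac34,\qquad \operatorname{Re}\Lambda\ge\frac{mq}{q+1}-Z_1.\tag{9}$$
The last one follows from $\operatorname{Re}\frac1{D^m-1}=-\frac12+\frac{q^2-1}{2|D^m-1|^2}$.

**Step 1. Definition of $b$.** By (9), $Z_1\le3m/8$, so $\partial_\theta\arg\lambda=-\operatorname{Re}\Lambda<0$. Explicitly,
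$$\arg\lambda=\arctan\frac{\sin\omega}{e^{-s}-\cos\omega}-2\arctan\frac{\tanh(\sigma/2)}{\tan(\theta/2)}.\tag{10}$$
At $\omega=\pi$ this is nonpositive, and it vanishes only for $s=0$. At $\omega=\frac94$ it is positive. Indeed, the last fraction is at most $s/\omega$, and
$$(\omega^2-s^2)\sin\omega>3.56>3.52>2\omega s(e^{-s}-\cos\omega),$$
where by monotonicity it suffices to check $s=\ln2$.

So (10) has a unique zero $\theta_0$ in this range, and $\theta_0$ depends continuously on $\rho$. Put $\xi_0=e^{i\theta_0}$, $D_0=\beta\xi_0$ and
$$b=\lambda(D_0)=2\Delta/|D_0^m-1|.$$
The first two properties in (8) follow. From now on let $\rho<1$, so that $\theta_0<\pi/m$. Since $a=\lambda(\beta)$,
$$\frac ba=\Big(1+\frac{\sin^2(\theta_0/2)}{\sinh^2(\sigma/2)}\Big)\frac{q-1}{|D_0^m-1|}\ge\Big(1+\frac1{\sinh^2(s/2)}\Big)\tanh\frac s2=\coth\frac s2\ge3.\tag{11}$$

For $s=\ln2$ and $\omega=2.4$, the first term of (10) is below $0.51$. The subtracted term is smallest for $m=3$, where it exceeds $0.53$. Hence $m\theta_0<2.4$ at $\rho=\rho_m$, and the equality in (11) gives
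$$\frac{b(\rho_m)}{a(\rho_m)}\le\frac{1+(2.4/\ln2)^2}{\sqrt{5-4\cos(9/4)}}<4.75<\kappa_*.$$

**Step 2. Choice of the multiplier.** At $D_0$ we have $1/(D_0^m-1)=b(Z^2-1)/4$. Thus
$$\operatorname{Im}\Lambda=Z_2(1-\delta)>0,\qquad \delta=\frac{mbZ_1}2=\frac{m\sinh\sigma}{|D_0^m-1|}\in\Big[\frac s{q+1},\frac34\Big].$$
We claim that
$$\operatorname{Im}[(1+Z)\Lambda]=Z_2\big[(1+Z_1)(1-\delta)-\operatorname{Re}\Lambda\big]\le0.\tag{12}$$

(i) Let $m\ge4$. By (9), it suffices to prove $Z_1(2q+2-s)\le mq-(q+1-s)$. We have $m\sinh\sigma\le1.006s$ and $2m^2\Delta\ge s^2+32(1-\cos\frac9{16})\ge s^2+4.92$. Using $q\ge1+s+s^2/2$, we obtain
$$\frac{Z_1}m\le\frac{8.05s}{4(s^2+4.92)}\le\frac{2+4s+1.5s^2}{4(4+s+s^2)}\le\frac{3q-1+s}{4(2q+2-s)}\le\frac{q-(q+1-s)/m}{2q+2-s}.$$
The second inequality is equivalent to $9.84-12.52s+1.33s^2-4.05s^3+1.5s^4\ge0$. For $0\le s\le0.7$, this polynomial is at least $9.84-12.52s-1.51s^2>0$.

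(ii) Let $m=3$. Put $z=\rho\xi_0$ and $y=b/\rho^2$, so that $P_b(D)=(1-zD)(1-\bar zD)(1+yD)$. Comparing coefficients gives
$$\rho^2=\frac{y(1+y)}{1-y+y^2},\qquad 2\operatorname{Re}z=\frac{1-y^2}{1-y+y^2}.$$
From $2^{-2/3}\le\rho^2<1$ we get $0.355<y<0.5$. The number $(1+Z)\Lambda=2P_b'(D_0)/(1-1/D_0)^2$ is a positive multiple of $i(\rho^2+yz)(1-z)^2$, and
$$2\operatorname{Re}\big[(\rho^2+yz)(1-z)^2\big]=\frac{y(1+y)}{(1-y+y^2)^3}\,(1-3y+y^3+3y^5).$$
The last factor decreases on $[0,\frac12]$ and is negative at $0.355$. This proves (12).

Since $1+Z$ is a positive multiple of $1-\rho\xi_0$, there is $h\in(0,\rho]$ such that $(1-h\xi_0)\Lambda$ is real. Take $M=1-h\xi$, which satisfies (3). From $H=|T|^2\operatorname{Re}[M(b-\lambda)(a-\bar\lambda)]$ we get
$$H(\theta_0)=0,\qquad H'(\theta_0)=|T|^2b(a-b)\operatorname{Re}[iM\Lambda]=0.$$

**Step 3. Proof of (4).** Since $H(0)=0$, we can write
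$$H=\sum_{j=0}^{m+1}H_j\cos j\theta=(2-2\cos\theta)\,g(\theta),\qquad g=\sum_{j=0}^mk_j\cos j\theta.$$
Here $k_m=hb\beta^m>0$ and $g(\theta_0)=g'(\theta_0)=0$. Moreover, $k_n-k_{n-1}=\sum_{j\ge n}H_j$ for $n\ge2$. By Lemma 2, it suffices to show that this tail sum is nonnegative for $2\le n\le m-1$. Expand
$$H=(1-h\cos\theta)|1-\beta\xi|^2+ab(1-h\cos\theta)|T(\beta\xi)|^2+\operatorname{Re}[K(\xi)T(\beta\xi)],$$
where $K(\xi)=(bM(\xi)+aM(1/\xi))(1-\beta/\xi)=\sum_{l=-2}^1K_l\xi^l$.

The first term contributes $h\beta$ to the tail sum if $n=2$, and $0$ otherwise.

For the second term, the coefficient of $\xi^{\pm j}$ in $|T(\beta\xi)|^2$ is $d_j=\sum_{i=1}^{m-j}\beta^{2i+j}$. Since $\beta^m\le2$, $n\ge2$ and $m\ge3$,
$$d_{n-1}-d_n=\beta^n\,\frac{\beta^{2m+2-2n}+\beta}{1+\beta}\le\beta^n\,\frac{2\beta^{m-2}+\beta}2\le\frac{\beta^nT(\beta)}2.$$
So this term contributes
$$ab\Big[2(1-h)\sum_{j\ge n}d_j-h(d_{n-1}-d_n)\Big]\ge-\tfrac12hb\beta^n(\beta-1).$$

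The product $K(\xi)T(\beta\xi)$ has no power below $\xi^{-1}$. Hence the third term contributes
$$\begin{aligned}\sum_lK_l\sum_{j=n-l}^m\beta^j&=\frac{\beta^{m+1}K(1)-\beta^nK(\rho)}{\beta-1}\\&=(a+b)(1-h)(\beta^n+\beta^{n+1}-\beta^{m+1})+h\beta^n(1+\rho)(\beta-1)(b-a\beta).\end{aligned}$$
This is at least $\frac12hb\beta^n(\beta-1)$, because $\beta^{m+1}\le2\beta$ and, by (11), $a\beta\le b/2$. The three contributions have a nonnegative sum. □

**Theorem 2.** *Let $m\ge2$ and $\alpha>0$.*

*(i) Method (2) converges to $x^*$ for all $L$-smooth, $\mu$-strongly convex functions and all initial points if and only if $\alpha L<1-\cos(\pi/m)$.*

*(ii) In this range, $\rho_q\le\rho_w$ and $\rho_q<1$, and there is $C=C(m,\alpha\mu,\alpha L)$ such that*
$$\|x^k-x^*\|\le CR_0\max\{\rho_q,\rho_m\}^k\qquad(k\ge0).$$

*(iii) If in addition $\kappa\ge\kappa_*$, then $\rho_q\ge\rho_m$. Consequently $\|x^k-x^*\|\le CR_0\rho_q^k$ and*
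$$\rho_w=\max\{r(\alpha\mu),r(\alpha L)\}.$$
*This rate is attained from a zero start by $\mu x^2/2$ or $Lx^2/2$.*

*Proof.* On $f(x)=tx^2/(2\alpha)$, a zero start gives $\sum_kx^kD^k=x^0/P_t(D)$. For $x^0\ne0$, it follows that $\limsup|x^k|^{1/k}=r(t)$, and that $x^k\not\to0$ when $r(t)\ge1$. In particular $\rho_w\ge\rho_q$.

We next show that $r(t)<1$ exactly when $t<t_m$. For small $t>0$, one zero of $P_t$ is $1+mt+O(t^2)$ and the others are large, so $r(t)<1$. A zero $D=e^{i\theta}$ has $D\neq1$ and satisfies $t(1-D^m)=2-2\cos\theta>0$. This forces $D^m=-1$ and $t=1-\cos\theta$, which first happens at $t=t_m$. At every such zero, (7) gives $\operatorname{Re}\Lambda=m/2$. The zero is therefore simple, and
$$\frac{d\log|D|}{d\log t}=-\operatorname{Re}\frac1\Lambda<0.$$
Zeros can thus enter the unit disc as $t$ grows but cannot leave it. This proves the claim and the necessity in (i).

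For $m=2$ put $b(\rho)=\rho^2$. Then (8) holds for every $m\ge2$. Let $\rho_m\le\rho<1$ and $r(t)\le\rho$. We claim that
$$a(\rho)\le t\le b(\rho).\tag{13}$$
If $t<a(\rho)$, then $P_t(1)>0>P_t(\beta)$, so $r(t)>\rho$. If $t>b(\rho)$, then, as $t<t_m=b(1)$, continuity gives $t=b(\rho')$ for some $\rho'>\rho$. By (8), again $r(t)>\rho$. This proves (13).

Now let $\alpha L<t_m$ and $\rho=\max\{\rho_q,\rho_m\}<1$. By (13), $a(\rho)\le\alpha\mu\le\alpha L\le b(\rho)$. Theorem 1, with Lemma 1 or Lemma 3, gives (ii) and the sufficiency in (i).

Finally, suppose $\rho_q<\rho_m$. Then (8) and (13) give $a(\rho_m)\le\alpha\mu\le\alpha L<b(\rho_m)$, so $\kappa<\kappa_*$. This proves (iii). □

**Remark 1.** For scalar linear recurrences, the threshold $t_m$ agrees with Ogita's stability formula for equally spaced delays [13], evaluated at smallest delay zero.

**Remark 2.** For $m=2$,
$$r(t)=\begin{cases}\frac12\big(1-t+\sqrt{1-6t+t^2}\big),&0<t\le3-2\sqrt2,\\ \sqrt t,&3-2\sqrt2\le t\le1.\end{cases}$$
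The first branch decreases and the second increases. For $\kappa>1$, $\rho_q$ is therefore smallest when $r(\alpha\mu)=r(\alpha L)$, that is, at
$$\alpha_{\rm opt}=\frac{\rho_{\rm opt}^2}L,\qquad \rho_q=\rho_{\rm opt}=\frac{\sqrt{\kappa^2+6\kappa+1}-\kappa-1}2.\tag{14}$$
For $\kappa\ge\kappa_*$, these are the optimal step size and the optimal rate on the whole class, and $\rho_{\rm opt}=1-2/\kappa+O(\kappa^{-2})$. Since $\kappa=\rho_{\rm opt}(1+\rho_{\rm opt})/(1-\rho_{\rm opt})$, we have $\rho_{\rm opt}>\frac{\kappa-1}{\kappa+1}$. Thus the method is slightly slower in the worst case than optimally tuned gradient descent.

The next theorem shows that $\kappa_*$ is the exact threshold. The use of spirals, and of one extra dimension to accommodate the initialization, also appears in [10, 12]. The interpolation step is the standard one of [14].

**Theorem 3.** *Let $m=2$, $1<\kappa<\kappa_*$ and $\alpha=\alpha_{\rm opt}$. There are an $L$-smooth, $\mu$-strongly convex function on $\mathbb R^3$ and a zero start for which $\liminf_k\|x^k-x^*\|^{1/k}>\rho_q$.*

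*Proof.* Put $a=\alpha\mu$, $b=\alpha L=\rho_q^2\in(3-2\sqrt2,b_*)$ and $\chi_t(z)=z^2-z+t(z+1)$. Let $z_0$ be the zero of $\chi_b$ in the upper half-plane. Then $|z_0|^2=b$ and $|1+z_0|^2=2$.

**Step 1. A system of inequalities.** Consider triples $(\gamma,z,\phi)\in\mathbb C^2\times\mathbb R$ with $0<|z|<1$ and
$$0<\phi<\operatorname{Re}\gamma,\qquad \operatorname{Re}(\gamma z^j)\le\operatorname{Re}\gamma-\phi+\phi|z|^{2j}\quad(j\in\mathbb Z).\tag{15}$$
Let $\Gamma=2(z_0+b)$ and $e_j=\operatorname{Re}(\Gamma z_0^j)$. Then
$$e_{-1}=3-b,\qquad e_0=1+b,\qquad e_{j+2}=(1-b)e_{j+1}-be_j,\qquad |e_j|\le\sqrt8\,b^{(j+1)/2}.$$
At $(\Gamma,z_0,2b)$, the slack of the $j$th inequality is $s_j=1-b+2b^{j+1}-e_j$. The recurrence gives $s_{-1}=s_0=0$ and
$$\begin{aligned}s_{-2}&=6-2b,& s_1&=2b(1+b),\\ s_2&=2b(2-b+b^2),& s_3&=2b(1-b)^2(3+b),\\ s_4&=2b(1-b)(4-7b-b^3),& s_5&=2b\big[(1-b)^2(5-9b)+b^4+b^5\big].\end{aligned}$$
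All six are positive, since $b<b_*<\frac59$. For $j\ge6$ we have $|e_j|<0.36<1-b$. For $j\le-3$ we have $|e_j|<2b^{j+1}$. Hence $s_j>0$ for all $j\ne0,-1$.

The inequalities with $|j|$ large hold throughout a neighborhood of this triple, and the one with $j=0$ is an identity. Increasing $\phi$ slightly makes the inequality with $j=-1$ strict. So, for some $\phi'>2b$, (15) holds in a neighborhood of $(\Gamma,z_0,\phi')$.

**Step 2. A slower spiral.** Take $z=z_0e^{\varepsilon(\delta-i)}$ with $\varepsilon,\delta>0$, and $\gamma=-\chi_b(z)/\chi_a(z)$. Since $\chi_a(z_0)=-(b-a)(1+z_0)$ and $z_0/(1+z_0)=\Gamma/4$,
$$\lim_{\varepsilon\to0}\frac\gamma\varepsilon=\frac{\operatorname{Im}z_0}{2(b-a)}\,\Gamma(1+i\delta).$$
System (15) is invariant under positive scaling of $(\gamma,\phi)$. Choosing first $\delta$ and then $\varepsilon$ small, we obtain a solution with $\rho_q<|z|<1$ and $|\gamma|<1$.

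Identify $\mathbb C$ with $\mathbb R^2$. Put $u_k=\gamma z^k$, $v_k=z^k$ and $\phi_k=\phi|z|^{2k}$ for $k\ge0$, and add an index $\infty$ with zero data. By (15),
$$\Delta_{kl}:=\phi_l-\phi_k-\langle v_k,u_l-u_k\rangle\ge0\quad\text{for all }k,l.\tag{16}$$
Define $x^k,g_k$ by $u_k=bx^k-g_k$ and $v_k=g_k-ax^k$. The identity $\gamma\chi_a(z)+\chi_b(z)=0$ gives $x^{k+1}=x^k-g_k-g_{k-1}$ for $k\ge1$.

**Step 3. The zero start.** Replace $x^0$ by $x^1+g_0$, keep $g_0$, and recompute $u_0,v_0$. Only the quantities $\Delta_{0l}$ and $\Delta_{l0}$ change, and they remain bounded.

Fix $t\in(a,b)$. As a third coordinate, append the zero-start trajectory $y_k$ of $ty^2/(2\alpha)$, with data $u_k=(b-t)y_k$, $v_k=(t-a)y_k$ and $\phi_k=u_kv_k/2$. This adds $\frac12(b-t)(t-a)(y_k-y_l)^2$ to $\Delta_{kl}$. We have $y_1=(1-t)y_0$, $y_2=(1-3t+t^2)y_0$ and $|y_{k+1}|\le\max\{|y_k|,|y_{k-1}|\}$. Hence $\sup_{k\ge1}|y_k/y_0|<1$, and a large $y_0$ restores (16).

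**Step 4. The function.** The function $\varphi(u)=\sup_k\{\phi_k+\langle v_k,u-u_k\rangle\}$ on $\mathbb R^3$ is finite and convex, and (16) gives $v_k\in\partial\varphi(u_k)$. Its Moreau envelope $\Psi$ is convex and $1$-smooth, with $\nabla\Psi(u_k+v_k)=v_k$. Define
$$\alpha f(x)=\frac a2\|x\|^2+\frac{\Psi((b-a)x)}{b-a}.$$
Then $f$ is $L$-smooth and $\mu$-strongly convex, $x^*=0$, and $\alpha\nabla f(x^k)=g_k$. For $k\ge1$ we have $\|x^k\|\ge|1+\gamma||z|^k/(b-a)$. □

## 3 Analysis of the decentralized extended gradient method

### 3.1 Decentralized extended gradient method

Suppose that $n$ agents hold $L$-smooth, $\mu$-strongly convex functions $f_i$. Let $X$ have rows $x_i^\top$, put $F(X)=\sum_if_i(x_i)$, and use the Frobenius norm. The decentralized method of [1] is
$$X^{k+1}=WX^k-\alpha\big(\nabla F(X^k)+\nabla F(X^{k-1})\big),\tag{17}$$
where $W$ is symmetric and doubly stochastic. As for decentralized gradient descent [15], the fixed point solves a penalized problem:
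$$X_\alpha=\arg\min_X\Big\{\alpha F(X)+\tfrac14\langle X,(I-W)X\rangle\Big\}.$$
If every row of $X^k$ tends to the minimizer $x^*$ of $\sum_if_i$, then (17) forces $\nabla f_i(x^*)=0$ for all $i$. Thus the convergence to $x^*$ stated in [1, Lemma 3] cannot hold for general local functions.

### 3.2 Convergence result

**Theorem 4.** *Assume that the smallest eigenvalue $\lambda_n$ of $W$ exceeds $-1$. If $0<\alpha<1/L$, then for all initial points*
$$\|X^k-X_\alpha\|^2=O\big((1+\nu(1-\alpha L))^{-k/2}\big),\qquad \nu=\min\{2\alpha\mu,\,1+\lambda_n\}.$$
*If $\alpha\ge1/L$, convergence to $X_\alpha$ fails for some admissible $f_i$ and initial points.*

*Proof.* Set $Y^{-1}=(I+W)^{-1}(X^0+\alpha\nabla F(X^{-1}))$ and $Y^{k+1}=WY^k-\alpha\nabla F(X^k)$ for $k\ge-1$. By induction, $X^k=Y^k+Y^{k-1}$ for $k\ge0$. Consider the symmetric function
$$\Phi(Y,Y')=\alpha F(Y+Y')+\tfrac12\|Y\|^2+\tfrac12\|Y'\|^2-\langle Y,WY'\rangle.$$
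With $S=Y+Y'$ and $R=Y-Y'$, it equals
$$\alpha F(S)+\tfrac14\langle S,(I-W)S\rangle+\tfrac14\langle R,(I+W)R\rangle.$$
So $\Phi$ is $\nu$-strongly convex, and $\Phi_k:=\Phi(Y^k,Y^{k-1})-\min\Phi\ge\frac{\alpha\mu}2\|X^k-X_\alpha\|^2$.

Let $d_k=X^{k+1}-X^k=Y^{k+1}-Y^{k-1}$. At $(Y^k,Y^{k-1})$, the two partial gradients of $\Phi$ are $\alpha(\nabla F(X^k)-\nabla F(X^{k-1}))$ and $-d_k$. Since $\Phi$ is symmetric and $(1+\alpha L)$-smooth in each argument,
$$\Phi_{k+1}\le\Phi_k-\tfrac12(1-\alpha L)\|d_k\|^2.$$
For $k\ge1$, strong convexity now gives
$$2\nu\Phi_{k+1}\le2\nu\Phi_k\le\|d_{k-1}\|^2+\|d_k\|^2\le\frac{2(\Phi_{k-1}-\Phi_{k+1})}{1-\alpha L},$$
which proves the rate.

For the last statement, take $f_i=\frac L2\|\cdot\|^2$ and equal rows. Then (17) reduces to (2) with $m=2$, and $r(\alpha L)\ge1$. □

The admissible range does not depend on the network. For decentralized gradient descent the corresponding bound is $(1+\lambda_n)/L$ [15]. Network-independent step sizes are known for other methods, such as NIDS [16].

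## 4 Numerical values

The table evaluates the formulas of Remark 2 for $m=2$; no simulation is involved. The second column is the exact rate at $\alpha=\mu/(2L^2)$, which no step size covered by [1] can improve. The last column is the optimal rate of gradient descent.

| $\kappa$ | $\rho_w$ at $\alpha=\mu/(2L^2)$ | $\alpha_{\rm opt}L$ | $\rho_{\rm opt}$ | $(\kappa-1)/(\kappa+1)$ |
|---|---|---|---|---|
| 5 | 0.95915 | 0.5501 | 0.74166 | 0.66667 |
| 10 | 0.98995 | 0.7128 | 0.84429 | 0.81818 |
| 100 | 0.99990 | 0.9615 | 0.98058 | 0.98020 |

## 5 Conclusions

The extended gradient method with $m$ gradients converges on all $L$-smooth, $\mu$-strongly convex functions exactly when $\alpha L<1-\cos(\pi/m)$. For $\kappa\ge\kappa_*$, its worst-case rate equals the quadratic rate at every such step size, and $\kappa_*$ is the smallest constant with this property for all $m\ge2$. We have not estimated the prefactor $C$. We also leave open the exact rate when $\rho_q<\rho_m$. This case occurs only for $\kappa<\kappa_*$, and there Theorem 2 places the rate in $[\rho_q,\rho_m]$.
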